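\documentclass[reprint,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Recurrent collapse and recovery of cooperation under a stochastic third-order norm\\ in indirect reciprocity with private assessment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In indirect reciprocity, people decide whom to help on the basis of reputations. The usual way to test a social norm is to find the equilibrium distribution of reputations and to compare payoffs there. Fujimoto and Ohtsuki made this test available for third-order norms under noisy and private assessment, applied it to the leading eight, and proposed applying it more widely. We show that the test does not extend to all stochastic third-order strategies. We construct norms arbitrarily close to Stern Judging, paired with an action rule that uses self-reputation, under which an infinite homogeneous population with small positive assessment errors never settles. From every initial state outside a thin band, its cooperation rate alternates forever between almost one and almost one half, with explicit limiting phase lengths. In one such example, every equilibrium is almost fully cooperative and resists unconditional cooperators and defectors over a prescribed compact range of benefit-cost ratios above one, whereas the oscillating population is invaded by defectors over the whole range. The results hold on an open set of strategies, and sufficiently large finite populations follow any prescribed number of cycles with high probability. Thus, even a complete knowledge of the reputation equilibria need not determine the performance of a norm.
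\end{abstract}

\maketitle

\section{Introduction}
People often help strangers who cannot return the favor. Indirect reciprocity accounts for this behavior through reputations: observers judge each action by a social norm, and their judgments determine who is helped later~\cite{nowak}. When everyone shares the same judgments, eight norms, the ``leading eight'' L1--L8, sustain stable cooperation~\cite{ohtsuki}.

The problem is harder when assessment is private, because errors create disagreements and disagreements spread~\cite{uchida,hilbe}. Stern Judging (L6), for example, leaves each person good in the eyes of only half of the population~\cite{sasaki}. Fujimoto and Ohtsuki determined the equilibrium reputation structure for second-order norms~\cite{fo22,fo23}. They then treated third-order norms, which also use the donor's previous reputation, by describing each individual through its goodness and its self-reputation~\cite{fo24}. They solved the resulting fixed-point equation by iteration and tested the leading eight against unconditional cooperators (ALLC) and defectors (ALLD). They suggested the remaining deterministic third-order norms, and norms of higher order, as the next targets.

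Such an analysis presumes that reputations approach an equilibrium while strategies are held fixed. Earlier results support this presumption. Morsky, Plotkin, and Ak\c{c}ay proved convergence for standard norms in low-dimensional models of public and private assessment~\cite{morsky}. Local stability of fixed points has been studied for continuous opinions~\cite{lee,mun}. Murase and Hilbe showed, for second-order norms, how evolutionary stability depends on the stationary level of agreement between observers~\cite{murase}. Cycles of cooperation are familiar when strategy frequencies evolve~\cite{nowak}, but we know of no earlier example of sustained oscillation in a well-mixed population with binary reputations, sequential updating, and one fixed strategy.

This study constructs such an example within the model of Ref.~\cite{fo24}, allowing the norm to be stochastic as in Refs.~\cite{schmid,stochastic}. We prove that in an infinite population both the reputation dynamics and the fixed-point iteration oscillate forever, in particular from the all-good state and from the uniform distribution used in Ref.~\cite{fo24}. We then measure the error that an equilibrium analysis makes. While all equilibria remain almost fully cooperative, the long-run cooperation rate can be placed near any value between $1/2$ and $1$, and the benefit-cost ratio needed to resist ALLD near any value above $1$.

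\section{A model}
Each of $N$ individuals regards each individual, including itself, as good ($\rG$) or bad ($\rB$). Every individual becomes a donor at rate one and meets a uniformly chosen other individual, the recipient. Cooperation ($\rC$) costs the donor $c>0$ and gives the recipient $b>c$. Defection ($\rD$) does neither.

A strategy consists of twelve probabilities, in which errors are included. A donor who regards the recipient as $X$ and itself as $Y$ cooperates with probability $a^{XY}$. After action $A$, an observer who regarded the recipient as $X$ and the donor as $Y$ labels the donor good with probability $n^{AXY}$. Everyone observes, including the donor, and observers randomize independently.

Our example has two fixed parameters, $0<\alpha<1/2$ and $\beta>1$, and a small parameter $\theta>0$. We put
\begin{equation}
 \eps=\theta^4,\qquad \lambda=\theta^5/2,\qquad \kappa=4\theta^6,\qquad e_2=\theta^7 .
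\end{equation}
Table~\ref{tab} defines the strategy $S_\theta$. An observer first applies Stern Judging. A bad verdict is then pardoned with a small probability that depends on the action and on the donor's previous reputation:
\begin{equation}
 m^{\rC\rG}=\eps,\qquad m^{\rD\rG}=(1-\theta)\eps,\qquad m^{\rC\rB}=(2\beta-\alpha)\kappa,\qquad m^{\rD\rB}=\alpha\kappa .
\end{equation}
Finally, an assessment error reverses the result with probability $e_2$. A donor cooperates exactly when it gives the recipient the same reputation as itself. Hence a ``self-good'' donor is an ordinary discriminator, and a ``self-bad'' donor does the opposite.

\begin{table}[h]
\centering
\caption{Stern Judging and the strategy $S_\theta$. The first eight entries are the probabilities of intending to assign a good reputation. In the column headings, $X$ refers to the recipient and $Y$ to the donor.}
\label{tab}
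\begin{tabular}{c|cccc|cccc|cccc}
\hline
 & \multicolumn{4}{c|}{after C} & \multicolumn{4}{c|}{after D} & \multicolumn{4}{c}{action}\\
$XY$ & GG & GB & BG & BB & GG & GB & BG & BB & GG & GB & BG & BB\\
\hline
L6 & 1 & 1 & 0 & 0 & 0 & 0 & 1 & 1 & C & C & D & D\\
$S_\theta$ & 1 & 1 & $\eps$ & $(2\beta-\alpha)\kappa$ & $(1-\theta)\eps$ & $\alpha\kappa$ & 1 & 1 & C & D & D & C\\
\hline
\end{tabular}
\end{table}

Let $\mathcal{S}_\theta$ be the set of strategies whose twelve probabilities are each within $\theta^8$ of those of $S_\theta$. This set has nonempty interior and allows action errors of rate up to $\theta^8$.

\section{Analysis of reputation dynamics}
\subsection{Mathematical framework}
Following Ref.~\cite{fo24}, we describe an individual by $(p,s)$. The goodness $p\in[0,1]$ is the fraction of others who regard it as good, and $s\in\{\rG,\rB\}$ is its self-reputation.

For a distribution $\phi$ of these states, draw a recipient $(p',s')$ and a donor $(p'',s'')$ independently from $\phi$. The donor's opinion $X$ of the recipient is good with probability $p'$, and its action $A$ is $\rC$ with probability $a^{Xs''}$. Its new self-reputation is good with probability $n^{AXs''}$, and its new goodness is
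\begin{equation}
 f^A(p',p'')=p'p''n^{A\rG\rG}+p'(1-p'')n^{A\rG\rB}+(1-p')p''n^{A\rB\rG}+(1-p')(1-p'')n^{A\rB\rB}.
\end{equation}
We write $Q(\phi)$ for the distribution of the new state and $h(\phi)$ for the probability that $A=\rC$.

An equilibrium is a solution of $Q(\phi^*)=\phi^*$. This is the fixed-point equation of Ref.~\cite{fo24} for $N\to\infty$. A solution exists by Schauder's theorem, because $Q$ is weakly continuous. We study two evolutions:
\begin{subequations}\label{dyn}
\begin{align}
 d\phi_t/dt&=Q(\phi_t)-\phi_t,\label{flow}\\
 \phi_{t+1}&=Q(\phi_t).\label{iter}
\end{align}
\end{subequations}
The second is the iteration used in Ref.~\cite{fo24}. The first describes the population itself, in the following sense.

\begin{proposition}\label{finite}
Fix a strategy, a distribution $\phi_0$, and a time $t_{\max}$. Draw states $(p_j,s_j)$ independently from $\phi_0$. Give individual $j$ the self-reputation $s_j$, and let every other individual independently regard $j$ as good with probability $p_j$. Let $h_N(t)$ be the probability of cooperation in a uniformly chosen pair, given all opinions at time $t$. If $\phi_t$ solves Eq.~\eqref{flow}, then $\sup_{t\le t_{\max}}|h_N(t)-h(\phi_t)|\to0$ in probability as $N\to\infty$.
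\end{proposition}

The next proposition shows which ingredients an oscillating example must have. Both propositions follow from standard arguments, given in Appendix~\ref{appC}.

\begin{proposition}\label{converge}
The continuous-time dynamics of an infinite population converge from every initial state in each of the following cases.
(i) Reputations are public.
(ii) Neither the norm nor the action rule depends on the donor's reputation, and $0<n^{AXY}<1$ for all entries.
(iii) All $n^{AXY}$ lie in $[e,1-e]$ for some $e>\sqrt2/4$.
\end{proposition}

\subsection{Two alternating phases}
Let $w$ be the fraction of self-bad individuals, and define
\begin{equation}\label{times}
 T_{\mathrm H}=\frac1\alpha\log\frac{1-\alpha}{1-2\alpha},\qquad
 T_{\mathrm L}=\frac1\beta\log\frac{2\beta-1}{\beta-1}.
\end{equation}

\begin{theorem}\label{main}
Fix $0<\alpha<1/2$, $\beta>1$, and $\delta>0$. The following holds for all sufficiently small $\theta$ and every strategy in $\mathcal{S}_\theta$. Let $\phi_t$ solve Eq.~\eqref{flow} or Eq.~\eqref{iter} from any initial distribution with $w\notin(\theta/8,\theta)$. Then there are times $t_1<t_1'\le t_2<t_2'\le\cdots$ tending to infinity such that
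\begin{itemize}
\item for odd $k$, $h(\phi_t)\ge1-\delta$ on $[t_k,t_k']$, and $|\kappa(t_k'-t_k)-T_{\mathrm H}|\le\delta$;
\item for even $k$, $|h(\phi_t)-1/2|\le\delta$ on $[t_k,t_k']$, and $|\kappa(t_k'-t_k)-T_{\mathrm L}|\le\delta$;
\item for all $k$, $\kappa(t_{k+1}-t_k')\le\delta$.
\end{itemize}
\end{theorem}

The all-good state has $w=0$ and the uniform distribution has $w=1/2$, so both are covered. Some initial states have to be excluded, since equilibria exist. By Proposition~\ref{finite}, a sufficiently large finite population follows any prescribed number of these cycles with probability close to one.

The proof is in Appendices~\ref{appA} and~\ref{appB}. Here we explain the mechanism. Write $\av{\cdot}$ for the average over $\phi_t$, and put
\begin{equation}
 q=\av{(2p-1)^2},\qquad z=4w/\theta .
\end{equation}
Two observers agree about a random individual with probability $(1+q)/2$. After a transient, this is also the cooperation rate up to $O(\theta)$. If all individuals had the same value of $|2p-1|$, the leading terms of the dynamics would be
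\begin{equation}\label{toy}
 \frac{dq}{dt}=\lambda q(1-q)(1+q-z),\qquad
 \frac{dz}{dt}=\kappa\bigl[1-z\{\alpha q+\beta(1-q)\}\bigr].
\end{equation}
Since $\kappa\ll\lambda$, agreement changes much faster than self-reputation. At fixed $z$, consensus ($q=1$) is stable for $z<2$, and complete disagreement ($q=0$) is stable for $z>1$.

{\bf High phase}: Observers sometimes pardon a good donor who helps a recipient they consider bad. This repairs disagreements, as Fujimoto and Ohtsuki observed for their Type-1 norms~\cite{fo24}. Meanwhile, errors slowly create self-bad individuals, whose actions confirm their own self-reputation. Observers who still think well of such donors sometimes pardon them too, which preserves disagreements. When $z$ reaches $2$, the latter effect wins and consensus collapses.

{\bf Low phase}: Every donor now regards half of the recipients as bad. Self-bad donors help these recipients, and helping is the action after which they more readily pardon themselves. Their number therefore falls. When $z$ reaches $1$, consensus returns.

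This is a relaxation oscillation in the classical sense~\cite{vdp}. Equation~\eqref{toy} is only a guide, because the moments of $\phi_t$ do not obey closed equations. The proof uses three inequalities that hold without any assumption on the shape of the initial distribution.

\section{Invasion analysis}
\subsection{Reputations of mutants}
A rare unconditional mutant cooperates with probability $a_\rM$. We take $a_\rM=1$ for ALLC and $a_\rM=0$ for ALLD, allowing action errors up to $\theta^8$. Since $f^A$ is affine in each argument, the mutants' mean goodness $p_\rM$ obeys
\begin{equation}\label{mutant}
 \D p_\rM=a_\rM f^\rC(\av p,p_\rM)+(1-a_\rM)f^\rD(\av p,p_\rM)-p_\rM .
\end{equation}
Here and below, $\D$ is the time derivative for Eq.~\eqref{flow} and the forward difference for Eq.~\eqref{iter}.

Let $h_\rM$ be the probability that a resident helps a mutant. Residents earn $u=(b-c)h$, and mutants earn $u_\rM=bh_\rM-ca_\rM$. Appendix~\ref{appB} shows that, for strategies in $\mathcal S_\theta$, at every equilibrium and at all late times on every solution,
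\begin{equation}\label{payoff}
 u-u_{\mathrm{ALLC}}=c(1-h)+O(b\theta),\qquad
 u-u_{\mathrm{ALLD}}=b(2h-1)-ch+O(b\theta).
\end{equation}

\subsection{Evolutionary stability against ALLC and ALLD}
When strategies evolve much more slowly than reputations, selection acts on time-averaged payoffs. We say that a population resists a mutant if the time average of $u-u_\rM$ has a positive lower limit, and that it is invaded if this average has a negative upper limit. At an equilibrium, this is the test of Ref.~\cite{fo24}.

\begin{theorem}\label{averages}
Fix $0<\alpha<1/2$ and $\beta>1$. As $\theta\to0$, the following hold uniformly over $\mathcal S_\theta$.

(a) The cooperation rate of every equilibrium tends to $h^*=(1+q^*)/2$, where $q^*$ is the unique root in $(0,1)$ of
\begin{equation}\label{qstar}
 (1+q)\{\alpha q+\beta(1-q)\}=1 .
\end{equation}

(b) For the solutions in Theorem~\ref{main}, the upper and lower limits of the time-averaged cooperation rate both tend to
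\begin{equation}
 \bar h=\frac{T_{\mathrm H}+T_{\mathrm L}/2}{T_{\mathrm H}+T_{\mathrm L}} .
\end{equation}
\end{theorem}

By Eq.~\eqref{payoff}, ALLC is resisted in both cases at any fixed $b/c$ once $\theta$ is small. The limiting thresholds for resisting ALLD are
\begin{equation}\label{thresholds}
 \frac bc>\frac{1+q^*}{2q^*}\quad\text{at equilibrium},\qquad
 \frac bc>1+\frac{T_{\mathrm L}}{2T_{\mathrm H}}\quad\text{along the oscillation}.
\end{equation}
The first threshold can be close to its smallest possible value while the second is arbitrary.

\begin{corollary}\label{failure}
Let $0<\delta<1/2$ and $1/2<h_0<1$, and put $R=h_0/(2h_0-1)$. There is a nonempty open set of strategies, whose norms are entrywise within $\delta$ of Stern Judging, with the following properties in an infinite population for all $b/c\in[1+\delta,1/\delta]$.

(a) Every equilibrium has cooperation rate at least $1-\delta$ and resists both ALLC and ALLD.

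(b) From the all-good state or the uniform distribution, the time-averaged cooperation rate is eventually within $\delta$ of $h_0$. The population resists ALLC. It resists ALLD if $b/c\ge R+\delta$ and is invaded by ALLD if $b/c\le R-\delta$.
\end{corollary}

\begin{proof}
Since $\beta>1$, the left side of Eq.~\eqref{qstar} is at least $1+q\{\alpha-(1-\alpha)q\}$. Hence $q^*\ge\alpha/(1-\alpha)$ for every $\beta$. Choose $\alpha$ so close to $1/2$ that, for every $\beta$, we have $h^*>1-\delta$ and the first threshold in Eq.~\eqref{thresholds} is below $1+\delta$. The time $T_{\mathrm L}$ takes every positive value as $\beta$ ranges over $(1,\infty)$, so we can choose $\beta$ with $\bar h=h_0$. Now take $\theta$ small and apply Theorem~\ref{averages} and Eq.~\eqref{payoff} to the interior of $\mathcal S_\theta$.
\end{proof}

For $h_0$ close to $1/2$, the equilibrium test reports stable and almost full cooperation throughout $[1+\delta,1/\delta]$, although ALLD invades the oscillating population throughout that range. For $h_0$ close to $1$, the oscillating population resists both mutants on almost the whole range, so their invasion does not remove the cycles.

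\section{Conclusion and discussion}
We have found a limit to the equilibrium approach to indirect reciprocity. Binary reputations converge in continuous time if they are public, if a noisy strategy ignores the donor's reputation, or if errors are frequent enough. Outside these cases they can oscillate forever, even for norms arbitrarily close to one of the leading eight. A better fixed-point solver would not help, because in Corollary~\ref{failure} every fixed point can give the wrong answer. A survey of stochastic third-order strategies therefore has to check convergence or use time averages.

The example also gives a dynamical role to self-reputation, the variable that Ref.~\cite{fo24} added to the theory. Self-bad individuals eventually make up only a fraction $O(\theta)$ of the population, and all other donors act as ordinary discriminators. Yet this small minority determines when everyone's opinions fall out of agreement.

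Several questions remain. First, our norm is stochastic and our action rule is not one of those of the leading eight. The results do not contradict the computations of Ref.~\cite{fo24}, and we do not know whether a deterministic norm can oscillate. Second, the error rates are very small and the cycles are correspondingly long. We chose the exponents to simplify the proof and have not optimized them. Third, the long-run statements take $N\to\infty$ before $t\to\infty$. For finite populations we have proved only the finite-horizon approximation. Fourth, as in Ref.~\cite{fo24}, stability has been tested against ALLC and ALLD only. It would be interesting to know whether an oscillating strategy can resist all mutants.

\appendix

\section{Three inequalities}\label{appA}
Throughout, $\theta$ is sufficiently small. Constants denoted by $K$ or implicit in $O(\cdot)$ depend only on $\alpha$ and $\beta$. We identify $\rG$ and $\rC$ with $+1$, and $\rB$ and $\rD$ with $-1$. The verdict of Stern Judging is then the product $AX$, a representation familiar from Ref.~\cite{oishi}. Put $\xi=2p-1$, so that $q=\av{\xi^2}$.

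To bound agreement from below, we use a smoothed version of $\av{\xi^{-2}}$. Define
\begin{equation}
 \nu=\theta^{3/2},\quad \ell=\theta^{5/4},\quad r=\sqrt{\xi^2+\nu^2},\quad F(\xi)=(r+\ell)^{-2},\quad W=\av F .
\end{equation}
Since $(r+\ell)^2\le\xi^2+5\ell$, Jensen's inequality gives
\begin{equation}\label{jensen}
 (q+5\ell)^{-1}\le W\le\ell^{-2}.
\end{equation}
Finally, put $\gamma=1+q-z$ and $\gamma_\pm=\max(\pm\gamma,0)$.

\begin{lemma}\label{lem}
For every strategy in $\mathcal S_\theta$ and every solution of Eq.~\eqref{flow} or~\eqref{iter}, there is a time $t_*$ from which on $z\le2/\alpha$, $\av\xi=q+O(\theta)$, $h=(1+q)/2+O(\theta)$, and
\begin{align}
 \D z&=\kappa\bigl[1-z\{\alpha q+\beta(1-q)\}+O(\theta)\bigr],\label{Iz}\\
 \D q&\le\lambda q(1-q)(\gamma+K\theta)-4e_2q+K\eps^2,\label{Iq}\\
 \D W&\le\lambda\Bigl[(\gamma_-+K\sqrt\theta)W-\tfrac1{120}\theta^{1/4}\gamma_+(W-1)\Bigr].\label{IW}
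\end{align}
If initially $w\notin(\theta/8,\theta)$, we can choose $t_*$ so that $z(t_*)\le3/4$ or $z(t_*)\ge3$.
\end{lemma}

We prove the lemma for $S_\theta$ and treat the other strategies at the end.

\subsection{One interaction}
Let $\xi$ refer to the recipient, and let the independent donor have goodness $y$ and self-reputation $s$. The donor's opinion $X$ has conditional mean $\xi$, and its action is $A=sX$. Its new value of $2p-1$ is
\begin{equation}\label{step}
 \xi^+=(1-2e_2)(\zeta+\Delta),\qquad \zeta=A\xi,\qquad
 \Delta=\{ym^{A\rG}+(1-y)m^{A\rB}\}(1-\zeta)\in[0,2\eps].
\end{equation}
For any function $\psi$, we have $\D\av\psi=\E\psi(\xi^+)-\av\psi$. If $\psi$ is even, then $\psi(\zeta)=\psi(\xi)$. If $\chi$ is odd, then
\begin{equation}\label{odd}
 \E\chi(\zeta)=(1-2w)\av{\xi\chi}.
\end{equation}

The donor's stern verdict on itself is $AX=s$. Its self-reputation thus changes only through an error or a pardon, and
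\begin{equation}\label{zexact}
 \D z=\kappa\bigl[1-2w-(1-2e_2)z\{\beta-(\beta-\alpha)\av\xi\}\bigr].
\end{equation}
The expression in braces lies in $[\alpha,2\beta]$, so $\D z\le-\kappa/4$ whenever $z\ge2/\alpha-1$. Hence there is a first time $t_0$ with $z\le2/\alpha$, and this bound persists. From then on $w=O(\theta)$, $\D z=O(\kappa)$, and an interaction changes the donor's self-reputation with probability $O(e_2)$.

Set $t_*=t_0+\lceil1/\theta\rceil$. The condition $w\notin(\theta/8,\theta)$ means $z\le1/2$ or $z\ge4$. Since $2/\alpha>4$ and $\kappa/\theta\to0$, the last assertion of the lemma follows.

\subsection{Quantities that relax quickly}
We use the following fact. Suppose that $V>0$, $|\D V|\le V/4$, and $|\D x+x|\le\eta V$ for $t\ge t_0$. Then
\begin{equation}\label{relax}
 \frac{|x(t)|}{V(t)}\le2\eta+e^{-(t-t_0)/2}\,\frac{|x(t_0)|}{V(t_0)} .
\end{equation}
In continuous time, this follows from variation of constants and $V(t')\le e^{(t-t')/4}V(t)$ for $t'\le t$. In discrete time, it follows from $|x(t+1)|\le\eta V(t)\le\frac43\eta V(t+1)$. In our applications, $|x(t_0)|/V(t_0)$ is bounded by a power of $1/\theta$, so the last term is negligible for $t\ge t_*$.

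For $\chi=\xi$ or $\xi^3$, the quantity $(1-2w)\av{\xi\chi}$ changes at rate $O(\eps)$, because $\xi\chi$ is even. By Eq.~\eqref{odd}, $x=\av\chi-(1-2w)\av{\xi\chi}$ satisfies $\D x=-x+O(\eps)$. Taking $V=1$ gives
\begin{equation}\label{poly}
 \av\xi=(1-2w)q+O(\eps),\qquad \av{\xi^3}=(1-2w)\av{\xi^4}+O(\eps).
\end{equation}
As $h=\{1+(1-2w)\av\xi\}/2$, this proves the assertions about $\av\xi$ and $h$. Together with Eq.~\eqref{zexact}, it also proves Eq.~\eqref{Iz}.

Next, put $y_\pm=\av{p\,\mathbf 1_{s=\pm1}}$. Since $\E[\zeta\mid s]=sq$, we have $\D y_-=w(1-q)/2-y_-+O(\eps w+e_2)$. The quantity $w(1-q)$ also changes at rate $O(\eps w+e_2)=O(\eps\theta)$. Hence Eq.~\eqref{relax} gives
\begin{equation}\label{ypm}
 y_-=w(1-q)/2+O(\eps\theta),\qquad y_+=\av p-y_-=(1+q)/2+O(\theta).
\end{equation}

Let $M^A_\pm=\av{\{pm^{A\rG}+(1-p)m^{A\rB}\}\mathbf 1_{s=\pm1}}$. For a smooth even $\psi$, summing over the four values of $(s,X)$ yields
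\begin{align}
 \E[\Delta\psi'(\zeta)]
 &=\tfrac12\bigl\langle\psi'\{(M_+^\rC-M_+^\rD)(1-\xi^2)+M_-^\rC(1-\xi)^2-M_-^\rD(1+\xi)^2\}\bigr\rangle\nonumber\\
 &=\tfrac12\bigl\langle\psi'\{J_1(1-\xi^2)+J_2(1+\xi^2)-2J_3\xi\}\bigr\rangle,\label{first}
\end{align}
where $J_1=M_+^\rC-M_+^\rD$, $J_2=M_-^\rC-M_-^\rD$, and $J_3=M_-^\rC+M_-^\rD$. From Eq.~\eqref{ypm}, $\lambda=\eps\theta/2$, and $\kappa=8\lambda\theta$, we obtain
\begin{gather}
 J_1=\lambda\{1+q+O(\theta)\},\qquad J_2=O(\lambda\theta),\qquad 2J_3=\lambda\{z(1-q)+O(\theta)\},\label{J}\\
 2(J_3-|J_2|)=4\min_A M_-^A\ge4(1-\theta)\eps y_-\ge(1-\theta)\lambda z(1-q)-K\eps^2.\label{Jmin}
\end{gather}

\subsection{An upper bound on agreement}
Equations~\eqref{step} and~\eqref{first} with $\psi=\xi^2$ give
\begin{equation}
 \D q=J_1\av{\xi-\xi^3}+J_2\av{\xi+\xi^3}-2J_3q-4e_2q+O(\eps^2).
\end{equation}
By Eq.~\eqref{poly} and $q^2\le\av{\xi^4}\le q$, we have $\av{\xi-\xi^3}\le q(1-q)+O(\eps)$ and $|\av{\xi+\xi^3}|\le2q+O(\eps)$. Substituting Eqs.~\eqref{J} and~\eqref{Jmin} proves Eq.~\eqref{Iq}.

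\subsection{A lower bound on agreement}
Direct differentiation gives
\begin{equation}\label{Fder}
 F'=-\frac{2\xi}{r(r+\ell)^3},\qquad
 F''=\frac{6\xi^2}{r^2(r+\ell)^4}-\frac{2\nu^2}{r^3(r+\ell)^3},
\end{equation}
and the bounds $|F'|\le2F/\ell$, $|F''|\le KF/(\nu\ell)$, and $|F'''|\le KF/(\nu^2\ell)$. In particular, $F$ varies by a factor $1+O(\eps/\ell)$ over distances $O(\eps)$, so $\D W=O(\eps/\ell)W$. Both $e_2/\ell$ and $\eps^3/(\nu^2\ell)$ are $O(\lambda\sqrt\theta)$. Taylor's formula therefore gives
\begin{equation}\label{taylor}
 \D W=\E[\Delta F'(\zeta)]+\tfrac12\E[\Delta^2F''(\xi)]+O(\lambda\sqrt\theta)W .
\end{equation}

{\bf First-order term}: Put
\begin{equation}
 H=-\frac{\xi F'}2=\frac{\xi^2F}{r(r+\ell)}\in[0,F],\qquad U=\av{(1-\xi^2)H}\in[0,W].
\end{equation}
For the odd functions $\chi=(1\pm\xi^2)F'$, let $x=\av{(1-\xi)\chi}$. We have $|\xi\chi|\le4F$, and the derivative of $(1-\xi)\chi$ is $O(F/(\nu\ell))$. Since $\eps/(\nu\ell)=\theta^{5/4}$, Eq.~\eqref{odd} gives
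\begin{equation}
 \D x+x=-2w\av{\xi\chi}+O(\theta^{5/4})W=O(\theta)W .
\end{equation}
Equation~\eqref{relax} with $V=W$ shows that $\av\chi=\av{\xi\chi}+O(\theta)W$. Thus Eqs.~\eqref{first} and~\eqref{J} give
\begin{equation}\label{fo}
 \E[\Delta F'(\zeta)]=\lambda\bigl[-(1+q)U+z(1-q)\av H+O(\theta)W\bigr].
\end{equation}

To compare $\av H$ with $U$, note that
\begin{equation}
 0\le1-\xi^2H\le1-\Bigl(\frac{|\xi|}{r+\ell}\Bigr)^4\le\frac{8\ell}{r+\ell}\le16\ell F .
\end{equation}
For $P=\av{\xi^2H}$, the Cauchy--Schwarz inequality gives $P^2\le\av{|\xi|\sqrt H}^2\le q\av H$. Hence $P\le P^2+(1-P)\le q\av H+16\ell W$, that is, $(1-q)\av H\le U+16\ell W$. Equation~\eqref{fo} now becomes
\begin{equation}\label{fo2}
 \E[\Delta F'(\zeta)]\le\lambda(-\gamma U+K\theta W).
\end{equation}

{\bf Second-order term}: The positive term of $F''$ in Eq.~\eqref{Fder} contributes at most $12\eps^2W/\ell^2=O(\lambda\sqrt\theta)W$ to Eq.~\eqref{taylor}. We keep the negative term only where $|\xi|\le\nu$. There $\nu^2/\{r^3(r+\ell)\}\ge1/(6\nu\ell)$ and $\Delta\ge\eps y/2$. The variable $y$ is independent of $\xi$, and $\E y^2\ge\av p^2\ge1/5$ by Eq.~\eqref{poly}. Since $\eps^2/(\nu\ell)=2\lambda\theta^{1/4}$, Eqs.~\eqref{taylor} and~\eqref{fo2} give
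\begin{equation}\label{almost}
 \D W/\lambda\le-\gamma U-\tfrac1{60}\theta^{1/4}\av{F\mathbf 1_{|\xi|\le\nu}}+K\sqrt\theta\,W .
\end{equation}

If $\gamma<0$, Eq.~\eqref{IW} follows from $U\le W$. Otherwise $0\le\gamma\le2$. Where $|\xi|>\nu$, we have $H/F\ge r/\{2(r+\ell)\}\ge\theta^{1/4}/4$. The first two terms of Eq.~\eqref{almost} then sum to at most $-\gamma\theta^{1/4}\av{(1-\xi^2)F}/120$. Since $\xi^2F\le1$, this proves Eq.~\eqref{IW}.

\subsection{Nearby strategies}
Couple an interaction under a strategy in $\mathcal S_\theta$ with one under $S_\theta$, using the same donor and recipient. With conditional probability $1-O(\theta^8)$, the actions and new self-reputations agree and the values of $\xi^+$ differ by $O(\theta^8)$. In every case, $|\xi^+|=|\xi|+O(\eps)$.

Thus $h$ and the rates of change of $w$, $y_\pm$, and the polynomial moments are altered by $O(\theta^8)=O(\eps^2)$. The rate $\D W$ is altered by $O(\theta^8/\ell)W$, and the rate $\D\av{(1-\xi)(1\pm\xi^2)F'}$ by $O(\theta^8/(\nu\ell))W$. Equation~\eqref{zexact} acquires a term $O(\kappa\theta)$, which does not affect its use, and the other changes lie within the errors already allowed. This completes the proof of Lemma~\ref{lem}. \qed

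\section{Proofs of the main results}\label{appB}
\subsection{The oscillation}
We prove Theorem~\ref{main}. For the iteration, interpolate $z$, $q$, and $W$ linearly between integer times. In one step, $z$ and $q$ change by $O(\eps)$ and $W$ changes by a factor $1+O(\eps/\ell)$. The derivatives of the interpolants therefore satisfy Eqs.~\eqref{Iz}--\eqref{IW} with larger constants, and Eq.~\eqref{jensen} persists by convexity. It suffices to argue in continuous time.

Fix a small $d>0$, depending on $\alpha$, $\beta$, and $\delta$, and then take $\theta$ small. Put $\tau=1/(\lambda\sqrt\theta)$. Since $\kappa\tau=8\sqrt\theta$, the variable $z$ changes by $O(\sqrt\theta)$ in time $\tau$. All times below are at least $t_*$.

{\bf Step 1. Collapse}: Suppose that $\gamma\le-d$ at some time. We show that $q\le\sqrt\theta/2$ within time $\tau$. During this time, $\gamma+K\theta\le-d/2$ as long as $q$ does not exceed its starting value. Also, $e_2q\gg\eps^2$ when $q\ge\sqrt\theta/2$. Equation~\eqref{Iq} then gives
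\begin{equation}
 \D q\le-\tfrac12d\lambda\,q(1+\theta^2-q)<0 .
\end{equation}
So $q$ decreases, and $\log\{q/(1+\theta^2-q)\}$ falls at rate at least $d\lambda/2$. On $[\sqrt\theta/2,1]$, this logarithm has range $O(\log(1/\theta))$, which is less than $d\lambda\tau/2$.

{\bf Step 2. Low phase}: If $q=\sqrt\theta/2$ and $z\ge1+\sqrt\theta$, Eq.~\eqref{Iq} gives $\D q<0$. The bound $q\le\sqrt\theta/2$ therefore persists while $z\ge1+\sqrt\theta$. During this phase,
\begin{equation}\label{low}
 \D z=\kappa\{1-\beta z+O(\sqrt\theta)\},
\end{equation}
so $z$ falls to $1+\sqrt\theta$.

{\bf Step 3. Recovery}: Suppose that $z\le1+\sqrt\theta$ at some time. We show that $W\le1+d/4$ within time $O(d/\kappa)$. Divide the following time into blocks of length $\tau$, and call a moment favorable if $\gamma\ge d$. Consider a block that starts with $z\le1+\sqrt\theta$ and on which $W>1+d/4$ throughout. On this block, $z\le1+O(\sqrt\theta)$, and hence $\gamma_-=O(\sqrt\theta)$.

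Let $\omega$ be the favorable fraction of the block. Since $(W-1)/W\ge d/5$, Eq.~\eqref{IW} bounds the change of $\log W$ above by
\begin{equation}
 \lambda\tau\Bigl\{O(\sqrt\theta)-\frac{\omega d^2\theta^{1/4}}{600}\Bigr\}=O(1)-\frac{\omega d^2}{600}\,\theta^{-1/4}.
\end{equation}
But $0<\log W\le2\log(1/\ell)$ on the block. Hence $\omega\le Kd^{-2}\theta^{1/4}\log(1/\theta)$, which tends to zero with $\theta$.

At an unfavorable moment, $z>1-d$ and $q<2d$. Equation~\eqref{Iz} then gives $\D z\le-\kappa(\beta-1)/2$, provided that $d$ is small. At all moments, $\D z\le2\kappa$. Thus $z$ falls by at least $\kappa\tau(\beta-1)/4$ over the block, and the next block again starts with $z\le1+\sqrt\theta$. Every such block contains an unfavorable moment, at which $z>1-d$. Consecutive blocks of this kind therefore have total length $O(d/\kappa)$, which proves the claim.

{\bf Step 4. High phase}: By Eq.~\eqref{jensen}, $W\le1+d/4$ implies $q\ge1-d/2$. If also $z\le2-d$, then $\gamma\ge d/2$, and Eq.~\eqref{IW} gives $\D W<0$ at $W=1+d/4$. The bound $W\le1+d/4$ therefore persists while $z\le2-d$. During this phase,
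\begin{equation}\label{high}
 \D z=\kappa\{1-\alpha z+O(d)\},
\end{equation}
so $z$ rises to $2-d$.

{\bf Step 5. Return to collapse}: As long as $z\ge2-d$ and $\gamma>-d$, we have $z<2+d$ and $q>1-2d$. Equation~\eqref{Iz} then gives $\D z\ge\kappa(1-2\alpha)/2$. Hence $\gamma$ reaches $-d$ within time $O(d/\kappa)$ after Step~4, with $|z-2|\le d$, and Step~1 applies again.

By Lemma~\ref{lem}, either Step~1 or Step~3 applies at time $t_*$. The five steps then repeat forever. After the first passage through Step~5, each low phase takes $z$ from $2+O(d)$ to $1+O(d)$, and each high phase takes it from $1+O(d)$ to $2+O(d)$. Neither $1-\alpha z$ nor $1-\beta z$ vanishes near $[1,2]$. Integrating Eqs.~\eqref{low} and~\eqref{high} therefore gives the durations $\{T_{\mathrm L}+O(d)\}/\kappa$ and $\{T_{\mathrm H}+O(d)\}/\kappa$. The other steps take time $O(d/\kappa)$. Since $h=(1+q)/2+O(\theta)$, choosing $d$ small proves Theorem~\ref{main}. \qed

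\subsection{Equilibria and time averages}
We prove Theorem~\ref{averages}. Part (b) follows by averaging over the intervals of Theorem~\ref{main} and letting $\delta\to0$.

For part (a), the left side of Eq.~\eqref{qstar} is concave and takes the values $\beta>1$ at $q=0$ and $2\alpha<1$ at $q=1$. So the root $q^*$ exists and is unique. An equilibrium is a constant solution, and Lemma~\ref{lem} applies to it with $\D z=\D q=\D W=0$. Take any sequence of strategies and equilibria with $\theta\to0$, and pass to a subsequence on which $(q,z)\to(\hat q,\hat z)$. Equation~\eqref{Iz} gives
\begin{equation}\label{null}
 \hat z\{\alpha\hat q+\beta(1-\hat q)\}=1 .
\end{equation}

If $\hat z>1+\hat q$, Eq.~\eqref{Iq} forces $4e_2q\le K\eps^2$, so $\hat q=0$. Then $\hat z=1/\beta<1$, a contradiction. If $\hat z<1+\hat q$, Eq.~\eqref{IW} forces $\limsup W\le1$, so $\hat q=1$ by Eq.~\eqref{jensen}. Then $\hat z=1/\alpha>2$, again a contradiction. Hence $\hat z=1+\hat q$, and Eq.~\eqref{null} gives $\hat q=q^*$. \qed

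\subsection{A calculation of payoffs}
Let $\sigma=1$ for ALLC and $\sigma=-1$ for ALLD, and put $\xi_\rM=2p_\rM-1$. Equations~\eqref{mutant} and~\eqref{step} give $\D\xi_\rM=\sigma\av\xi-\xi_\rM+O(\eps)$. At late times, $\av\xi=q+O(\theta)$ and $\D q=O(\eps)$. Equation~\eqref{relax}, applied from $t_*$, shows that eventually $\xi_\rM=\sigma q+O(\theta)$. Therefore
\begin{equation}
 h_\rM=\frac{1+(1-2w)\xi_\rM}{2}+O(\theta^8)=\frac{1+\sigma q}2+O(\theta).
\end{equation}
This equals $h+O(\theta)$ for ALLC and $1-h+O(\theta)$ for ALLD, which proves Eq.~\eqref{payoff}.

\section{Finite populations and convergent cases}\label{appC}
\subsection{Proof of Proposition~\ref{finite}}
We use the tree construction of kinetic theory~\cite{wild,sznitman}. Fix a time $t$ and four individuals. Trace their histories backward: whenever a traced individual acts as a donor, start tracing its recipient too. The number of traced individuals is dominated by a rate-one Yule process started from four. With probability tending to one, every recipient encountered is new. The history can thus be coupled with four independent Yule trees on disjoint sets of individuals.

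Condition on this forest and read it forward in time. Each individual starts as a subtree with label $p_j$. An interaction merges the recipient's and the donor's subtrees, with labels $p'$ and $p''$, into a subtree rooted at the donor. Give it the label $f^A(p',p'')$, where $A$ is the action taken.

The following holds by induction on the mergers. Given the initial labels and all actions and opinions internal to the current subtrees, the opinions about each root held by individuals outside its subtree are mutually independent, and each is good with probability equal to that subtree's label. This is true initially. At a merger, the donor is outside the recipient's subtree, so it sees the recipient as good with probability $p'$. Each observer outside both subtrees has independent opinions of the two roots, which are also independent of the opinions that now become internal. Its new opinion is therefore good with probability $f^A(p',p'')$.

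Thus the label and the root's self-reputation are updated by the rule defining $Q$, independently in different trees. Conditioning on the root's last donation shows that their law satisfies
\begin{equation}
 \phi_t=e^{-t}\phi_0+\int_0^te^{-(t-t')}Q(\phi_{t'})\,dt' .
\end{equation}
This is Eq.~\eqref{flow}, whose solution is unique because $Q$ is Lipschitz in total variation.

It follows that the cooperation probabilities of two disjoint pairs are asymptotically independent, each with limiting mean $h(\phi_t)$. By exchangeability, $\E h_N(t)\to h(\phi_t)$ and $\mathrm{Var}\,h_N(t)\to0$. Finally, one interaction changes $h_N$ by at most $2/N$, interactions form a Poisson process of rate $N$, and $h(\phi_t)$ is continuous. Convergence on a fine finite grid of times therefore gives uniform convergence on $[0,t_{\max}]$. \qed

\subsection{Proof of Proposition~\ref{converge}}
{\bf Case (i)}: The fraction of good individuals solves an autonomous polynomial differential equation on $[0,1]$. It is monotone and hence converges.

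{\bf Case (ii)}: Here $Q(\phi)$ depends only on the distribution of goodness. That distribution evolves as a Markov chain, with jumps at rate one, that applies one of two affine contractions $f^\rC$ and $f^\rD$. Both map $[0,1]$ into a compact interval inside $(0,1)$. Their selection probabilities are affine and nonnegative on $[0,1]$, so on this interval each is either identically zero or bounded away from zero. A finite family of contractions of a compact interval, selected with Lipschitz probabilities bounded away from zero, has a unique invariant distribution that weakly attracts every initial distribution~\cite{barnsley}. Hence $Q(\phi_t)$ converges, and so does $\phi_t$.

{\bf Case (iii)}: Put $k=1-2e$. Couple two distributions so that their goodness values differ by $x$ on average and their self-reputations differ with probability $y$. In a coupled interaction, the pairs $(X,s'')$ differ with probability at most $x+y$. If they agree, the actions and new self-reputations can be made to agree, and $f^A$ is $k$-Lipschitz in each argument. Otherwise, the new goodness values differ by at most $k$, and the new self-reputations can be made to differ with probability at most $k$. The new discrepancies thus satisfy $x^+\le k(3x+y)$ and $y^+\le k(x+y)$, and
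\begin{equation}
 x^++(\sqrt2-1)y^+\le k(2+\sqrt2)\{x+(\sqrt2-1)y\}.
\end{equation}
For $e>\sqrt2/4$, the map $Q$ is therefore a strict contraction in the corresponding Wasserstein distance. The integral form of Eq.~\eqref{flow} and Gr\"onwall's inequality give convergence to its unique fixed point. \qed

\end{document}
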